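\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\signs}{\{-1,1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Frame Averaging is Optimal:\\ The Cost of Sign and Basis Equivariant Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network that processes $k$ eigenvectors should respect node permutations and sign flips. Averaging over all $2^k$ sign choices gives a universal model, and sign equivariant architectures were introduced to avoid this cost. We show that no choice of hidden representations makes such an architecture both efficient and universal. We construct a graph classification task that an ordinary DeepSets network with $O(k)$ parameters solves exactly from $k$ Laplacian eigenvectors. On the same task, any network with $M$ neurons built from equivariant linear maps, tensor products and pointwise nonlinearities has accuracy at most $1/2+M\,2^{-k+o(k)}$. Frame averaging is thus optimal among these networks, including the constant in the exponent. We also determine the smallest universal basis equivariant architecture, up to a polynomial, for every pattern of eigenvalue multiplicities. Finally, we show that arbitrary sign equivariant nonlinearities lower the cost to $k^{\Theta(\log k)}$ for polynomially many nodes, and no further.
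\end{abstract}

\section{Introduction}

Eigenvectors enter machine learning as positional encodings of graphs \citep{dwivedi} and as principal axes of point clouds \citep{puny}. They are only defined up to sign, or up to a change of basis when eigenvalues repeat, and their entries are indexed by nodes that have no preferred order. A simple way to respect these symmetries is to average a permutation equivariant model over all sign choices. This is frame averaging \citep{puny}. It is universal, but it takes $2^k$ forward passes for $k$ eigenvectors.

\citet{signnet,signeq} build the sign symmetry into the layers instead. The sign equivariant networks of \citet{signeq} are efficient, and they are universal when the nodes are ordered. That work leaves three questions open. Can other group representations make the usual recipe of equivariant layers \citep{bronstein} work better? Can the models be made universal in the permutation equivariant setting? And what can be done for basis symmetries?

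The strongest negative result so far is that no level of the Weisfeiler--Leman (WL) hierarchy separates all multigraphs with simple spectrum \citep{hds}. This rules out networks of bounded tensor order, but it leaves the choice of representations open. A feature that changes sign with each of the $k$ eigenvectors has tensor order $k$, yet it occupies one neuron. Nor is there a computational obstacle, since the same authors give a polynomial time canonicalization.

Our first contribution is a sharp lower bound that holds for \emph{all} representations. A universal network with sign and permutation equivariant layers needs representations of total dimension $2^{k-o(k)}$, whatever its depth and number of channels. The bound holds on average over a distribution of unweighted graphs, for a task that a very small unconstrained network solves exactly. On this task, building in any group $H$ of sign flips costs a factor of about $|H|$.

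Our second contribution is to find the cost of two natural extensions. For basis symmetries, each eigenvector in a repeated eigenspace costs a factor $n^{\Theta(1)}$, where $n$ is the number of nodes. For networks that may apply arbitrary sign equivariant functions as nonlinearities, the cost is quasipolynomial. Table~\ref{tab:summary} lists the results. All lower bounds come from one Fourier analytic argument.

\begin{table}[t]
\centering
\caption{Size of the smallest universal architecture on $\RR^{n\times k}$, for $n\ge k^2$. Size does not count depth or channels. Here $r$ is the number of eigenvectors in repeated eigenspaces. The last row assumes $n=k^{O(1)}$.}
\label{tab:summary}
{\small
\begin{tabular}{lll}
\toprule
Symmetry of the layers & Size & Reference\\
\midrule
Signs & $k+1$ & \citet{signeq}\\
Permutations & $n$ & \citet{segol}\\
\midrule
Signs and permutations & between $2^{k-o(k)}$ and $2^kn$ & Corollary~\ref{cor:universal}\\
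Bases and permutations & $(2^kn^{r+1})^{\Theta(1)}$ & Theorem~\ref{thm:basis}\\
$O(k)$ and permutations & $n^{\Theta(k)}$ & Theorem~\ref{thm:basis}\\
Signs and permutations, any nonlinearity & $k^{\Theta(\log k)}$ & Theorem~\ref{thm:blackbox}\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Background}\label{sec:background}

\textbf{Sign, basis and permutation symmetries.} The input is a matrix $V\in\RR^{n\times k}$ of eigenvectors, possibly together with an adjacency matrix $A$. If the eigenspaces have dimensions $d_1,d_2,\ldots$, the symmetry group is $S_n\times G$ with $G=\prod_\lambda O(d_\lambda)$. It acts by $(A,V)\mapsto(PAP^\top,PVQ^\top)$. For simple eigenvalues, $G=\signs^k$. The irreducible representations of $\signs^k$ are the characters $s\mapsto\prod_{j\in\chi}s_j$ for $\chi\subseteq[k]$, and we call $\chi$ a \emph{sign type}.

\textbf{Equivariant networks.} We use a broad definition, in which hidden features may lie in any representation.

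\begin{definition}\label{def:network}
Let $\Gamma$ be a compact group. A \emph{$\Gamma$-network} is a finite sequence of features, each taking values in a finite dimensional real representation of $\Gamma$. The first is the input. Every other feature is obtained from earlier ones by one of the following layers.
\begin{enumerate}[leftmargin=28pt,itemsep=1pt,topsep=2pt]
\item[\textup{(L)}] Any equivariant affine map of any number of features.
\item[\textup{(B)}] Any equivariant bilinear map of two features.
\item[\textup{(P)}] A pointwise map $(\RR^c)^\Omega\to(\RR^{c'})^\Omega$, where $\Gamma$ permutes the finite set $\Omega$ and one arbitrary function $\RR^c\to\RR^{c'}$ is applied at each point of $\Omega$.
\end{enumerate}
\end{definition}

Odd activations on signed features reduce to (P) through $x\mapsto(x,-x)$. Gates, norm nonlinearities and attention are compositions of the three layers. So are max pooling and sorting, since a multiset is a function of its power sums. Definition~\ref{def:network} therefore covers SignNet and BasisNet \citep{signnet}, the networks of \citet{signeq}, message passing networks and Transformers built on them, invariant graph networks \citep{ign}, and equivariant MLPs \citep{finzi}. It also covers the average of a DeepSets network \citep{zaheer} over all signs, with $\Omega=\signs^k\times[n]$.

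\textbf{Size.} An \emph{architecture} is a finite set $\mc R$ of non-isomorphic irreducible representations that includes the trivial one and those in the input. Its \emph{size} is the sum of their dimensions. A network is \emph{over} $\mc R$ if each of its feature spaces is a direct sum of members of $\mc R$, with any multiplicities. The size of a network is that of the smallest such $\mc R$. Thus depth and channels are free, and the size is at most one more than the number of neurons. The DeepSets-style model of \citet{signeq} has size $(k+1)n$.

\textbf{Universality.} An architecture is \emph{universal} if networks over it approximate every continuous equivariant map $\RR^{n\times k}\to\RR^{n\times k}$ uniformly on compact sets. On orthonormal inputs it then approximates every continuous invariant function $f$ as well: if $F(V)$ is close to $f(V)V$, then $\mathrm{tr}(V^\top F(V))/k$ is close to $f(V)$. Our lower bounds only use this consequence. A \emph{classifier} is a network with an invariant output in $\{0,1\}$.

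\section{The Cost of Sign Equivariance}

This section states our main result and its consequences for the two applications of \citet{signeq}, graphs and point clouds. We write $\Delta_k=k\log\log k/\log k$, which is $o(k)$.

\subsection{Graph Learning with Laplacian Eigenvectors}

We consider networks that have permutations built in, together with a subgroup $H$ of the sign flips. The trivial subgroup corresponds to the common practice of feeding raw eigenvectors to a graph model. The full group corresponds to sign equivariant models.

\begin{theorem}\label{thm:main}
For every large $k$ there is a distribution $\mc P_k$ of labelled inputs $(A,V,\Lambda)$ of the following kind. The matrix $A$ describes a connected, regular, unweighted graph on $n=k^{O(1)}$ nodes whose $k+1$ smallest Laplacian eigenvalues are simple. The matrix $V$ holds the first $k$ nonconstant eigenvectors, with uniformly random signs. The label $\Lambda$ is a uniform bit determined by the isomorphism class of the graph. For every subgroup $H\le\signs^k$:
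\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item A ReLU DeepSets network with $O(k)$ parameters, applied to the rows of $V$, has accuracy $1$. Its average over $H$ is an $(S_n\times H)$-network with $|H|\,k^{O(1)}$ neurons and accuracy $1$.
\item Every $(S_n\times H)$-network of size $M$ with input $(A,V)$ has accuracy at most
\[
\frac12+\frac{M}{|H|}\,2^{O(\Delta_k)}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sign}. The smallest network with accuracy $2/3$ thus has size $|H|\,2^{\pm o(k)}$. In particular, a sign equivariant network of size $1.99^k$ has exponentially small advantage over guessing. Because the graphs are regular, the result applies equally to adjacency, Laplacian and normalized Laplacian eigenvectors. The $k$ eigenvalues are the same for all of the graphs, so supplying them does not help.

\subsection{Universality and Orthogonal Equivariance}

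For point clouds $X\in\RR^{n\times k}$, one can use $O(k)$ equivariant layers directly. One can also apply a sign equivariant network to $XR_X$, where $R_X$ holds the principal axes \citep{signeq}. Both routes meet the same bound.

\begin{corollary}\label{cor:universal}
Let $k$ be large.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item For $n\ge k^2$, the smallest universal architecture for $S_n\times\signs^k$ has size between $2^{k-O(\Delta_k)}$ and $2^kn$. For each $\epsilon>0$ there is a $C_\epsilon$ such that its size is at least $2^{(1-\epsilon)k}$ whenever $k\ge C_\epsilon$ and $n\ge C_\epsilon k$.
\item For $n\ge k^2$, there is a distribution of point clouds with distinct covariance eigenvalues and a uniform, isometry invariant binary label, on which every $(S_n\times O(k))$-network of size $M$ has accuracy at most $\frac12+M2^{-k+O(\Delta_k)}$. The same holds for every $(S_n\times\signs^k)$-network applied to $XR_X$.
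\end{enumerate}
\end{corollary}

The upper bound in (a) is frame averaging. Either symmetry alone admits a universal architecture of linear size, so the exponential cost comes from imposing both.

\subsection{Why Equivariant Layers Fail}

Our inputs consist of $m$ parity gadgets in the style of \citet{cfi}. On each gadget, $w\approx\log_2k$ eigenvectors are nonzero, and the nodes carry all sign patterns with a prescribed product. Each eigenvector meets an even number of gadgets. Hence the product of all $m$ parities is unchanged by sign flips, and we take it as the label. An unconstrained network can simply count the odd gadgets. This count changes under sign flips, although its parity does not.

To analyze equivariant networks, we expand every feature in a Fourier series and record how many gadgets each term involves. A bilinear layer at most doubles this number, and pointwise layers reduce to bilinear ones. On its way to the label, a network must therefore store a term that involves between $m/3$ and $2m/3$ gadgets. It can do so only if the sign type of that term occurs in its architecture. When the gadgets are wired at random, this sign type takes any given value with probability $2^{-k+o(k)}$.

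The randomness is essential. For one fixed wiring in which the gadgets use different sets of eigenvectors, $O(mw)$ suitable sign types are enough to multiply the parities one at a time. This is why a pair of inputs that is hard for WL does not by itself give a lower bound for general representations.

\section{Basis Symmetries and General Nonlinearities}

\subsection{Basis Equivariant Networks}

With repeated eigenvalues, a frame can be formed by choosing $d_\lambda$ nodes to fix a basis in each repeated eigenspace, and a sign for each remaining eigenvector. Up to a polynomial, this exhaustive approach is again the best possible.

\begin{theorem}\label{thm:basis}
There is an absolute constant $c>0$ with the following property. Let $G=\prod_\lambda O(d_\lambda)$, $k=\sum_\lambda d_\lambda$, $r=\sum_{d_\lambda\ge2}d_\lambda$ and $n\ge\max(2,k^2)$. The size $M^*$ of the smallest universal architecture for $S_n\times G$ satisfies
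\[
\big(2^kn^{r+1}\big)^{c}\ \le\ M^*\ \le\ 2^{k-r}n^{r+2}+nk .
\]
\end{theorem}

See Appendix~\ref{app:basis} for the proof. For signs, universality is possible at a size linear in $n$ once $k$ is fixed. Already when all multiplicities equal two, the exponent of $n$ has to grow linearly in $k$. The same is true for $G=O(k)$, the case of general point clouds.

\subsection{Arbitrary Sign Equivariant Nonlinearities}

One may hope to avoid Theorem~\ref{thm:main} by inventing a new nonlinearity. To test this, we allow every sign equivariant function at no charge. Let $\mc X$ be a set of sign types that contains $\emptyset$ and the singletons. A \emph{tuplewise network} of order $t$ over $\mc X$ stores a vector at each tuple in $[n]^t$. This vector lies in a representation of $\signs^k$ with types in $\mc X$. A layer is either of type (L), or applies one arbitrary sign equivariant function at every tuple. The size is $n^t|\mc X|$, the dimension of one channel. For $t=1$ this is the framework of \citet{dss} that \citet{signeq} use, with unrestricted row functions and hidden types.

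\begin{theorem}\label{thm:blackbox}
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt,topsep=2pt]
\item If $\mc X$ contains all sets of size at most $\lfloor\log_2n\rfloor+1$, then tuplewise networks of order $1$ with continuous layers and a single sum pooling are universal.
\item If $t\le k^{1/3}$ and $|\mc X|\le k^{(\log_2k)/10}$, then every tuplewise network of order $t$ over $\mc X$ has accuracy at most $\frac12+o(1)$ on $\mc P_k$. For large $k$, these networks are not universal for any $n\ge k^2$.
\end{enumerate}
Hence for $k^2\le n\le k^{O(1)}$, the smallest universal tuplewise architecture has size $k^{\Theta(\log k)}$.
\end{theorem}

The proof is in Appendix~\ref{app:blackbox}. Part (a) shows how to repair the model of \citet{signeq} in principle, by using sign types of logarithmic order. By Corollary~\ref{cor:universal}, the required nonlinearities cannot all be assembled from standard layers of subexponential size. Part (b) shows that polynomial size is impossible even when they are free.

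\section{Related Work}

\paragraph{Expressive Power of Eigenvector Networks.} SignNet is not universal in the permutation equivariant setting \citep{ma}. Spectral invariant GNNs are bounded by 3-WL \citep{zhang}, and they are incomplete even for simple spectra \citep{hordan25}. The closest work to ours is \citet{hds}, who encode the gadgets of \citet{cfi} as rows of an eigenvector matrix and obtain multigraphs that defeat any given level of WL. We use the same kind of rows. Their multigraphs have an entirely simple spectrum, whereas our unweighted graphs are only shown to be simple on the part of the spectrum that the network uses. Their bound concerns WL, while ours covers all representations and has a sharp exponent. Degree bounds for separating invariants of point clouds are studied by \citet{hordan26}.

\paragraph{Frames and Canonicalization.} \citet{puny} introduce frame averaging, \citet{lin} construct minimal frames, and \citet{dym} bound the size of frames that preserve continuity. Lower bounds on frames concern procedures that symmetrize an arbitrary backbone. They do not restrict networks designed for the group. The canonicalization of \citet{hds} handles signs and permutations in polynomial time. Together with Theorem~\ref{thm:main}, it gives an exponential separation between invariance of a whole model and equivariance of its layers.

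\paragraph{Lower Bounds under Symmetry.} \citet{maron19} show that some groups require tensors of high order for universality. Symmetric circuits, in which $S_n$ permutes the gates, obey lower bounds derived from WL, including exponential ones \citep{anderson,dawar}. \citet{rossman} treats formulas that are invariant under groups of negations, and \citet{landsberg} treat determinantal representations with linear symmetries. Our inputs encode the parity systems of \citet{tseitin}. The idea that a derivation must pass through a medium-sized set of constraints comes from proof complexity \citep{bsw,buss}. The new step is to compare the characters of these intermediate terms with the representations available to a network.

\section{Conclusion}

We determined how large an architecture must be in order to be universal while respecting eigenvector and node symmetries in every layer. With standard layers, no representation improves on the exponent of frame averaging for signs, and none improves on exhaustive frames by more than a polynomial for bases. Arbitrary nonlinearities help, but they do not reach polynomial size. Efficient universal models have to leave these classes, for example by breaking symmetry internally.

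\paragraph{Limitations and Future Work.} Our bounds are asymptotic and give no useful numbers for small $k$. The hard inputs are highly symmetric, so the results do not conflict with good performance on generic data. We assume that the representations are fixed before the input is seen, and architectures that select them adaptively deserve study. The constant in Theorem~\ref{thm:basis} is small, and the sharp exponent for basis symmetries remains open. We also do not treat the full eigendecomposition $k=n$.

\appendix

\section{Fourier Analysis of Equivariant Networks}\label{app:fourier}

This appendix develops the argument common to our lower bounds. Fix a prime $p$ and let $\omega=\exp(2\pi\sqrt{-1}/p)$. We take $p=2$ for signs and odd $p$ for bases.

\subsection{Parity Systems}

A \emph{system} has $\ell$ variables and $m>6$ gadgets, each with $w\ge3$ slots. Slot $(a,i)\in[m]\times[w]$ holds a variable $j(a,i)\in[\ell]$ and a nonzero coefficient $c_{a,i}\in\FF_p$. The slots of a gadget hold distinct variables. Every variable lies in exactly $D$ slots, and the coefficients of these slots sum to zero.

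Let $C=\{y\in\FF_p^w:\sum_iy_i=0\}$ and $Z=(\FF_p^w)^m$. An element $z\in Z$ has one block $z_a$ for each gadget. We define a matrix $U(z)$, with rows indexed by $[m]\times C$ and columns by $[\ell]$, and a label $\Lambda(z)$:
\begin{equation}
U(z)_{(a,y),\,j(a,i)}=\omega^{(y_i+z_{a,i})/c_{a,i}},\qquad \Lambda(z)=\sum_{a,i}z_{a,i}\in\FF_p .
\end{equation}
The exponent is computed in $\FF_p$, and all other entries are zero. For $p=2$ the matrix is real. For odd $p$ we store each complex column as two real columns, so that multiplication by $\omega$ is a planar rotation.

Any two coordinates of a uniform $y\in C$ are independent and uniform. Also $\sum_{x\in\FF_p}\omega^{2x}=0$ for odd $p$. It follows that the real columns of $U(z)$ are orthogonal, have the same norm, and have sum zero.

Let $B=\FF_p^\ell\times C^m$. For $\beta=(s,e)\in B$, define $\delta(\beta)\in Z$ by $\delta(\beta)_{a,i}=c_{a,i}s_{j(a,i)}+e_{a,i}$. Then $\Lambda(\delta(\beta))=0$, and
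\begin{equation}\label{eq:covariance}
U(z+\delta(\beta))_{(a,y),j}=\omega^{s_j}\,U(z)_{(a,y+e_a),j}.
\end{equation}

We build inputs from $U(z)$ by taking a direct sum with a fixed matrix, whose rows and columns we call \emph{spare}, by repeating all rows equally often, and by rescaling. Let $\Gamma=S_n\times G$, where $G$ contains the multiplications of the variable columns by powers of $\omega$. The right side of \eqref{eq:covariance} defines a homomorphism $\iota:B\to\Gamma$, which acts alike on all copies of a row and fixes the spare rows and columns. It is important that \emph{$\iota$ does not depend on the wiring $j(a,i)$ or on the coefficients}.

A family of inputs $x(z)$, $z\in Z$, is a \emph{realization} of the system if $x(z+\delta(\beta))=\iota(\beta)x(z)$ for all $z$ and $\beta$, and each coordinate of $x(z)$ depends on at most two blocks of $z$. The inputs just described are realizations.

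\subsection{The Degree Gap}

Every function $h$ from $Z$ to a real vector space $W$ has a unique expansion $h(z)=\sum_{\xi\in Z}\hat h(\xi)\omega^{\xi\cdot z}$ with $\hat h(\xi)\in W\otimes\CC$. Its \emph{frequencies} are the $\xi$ with $\hat h(\xi)\ne0$. The \emph{support} of $\xi$ is $\{a:\xi_a\neq0\}$, and its \emph{degree} is the size of the support. The degree of $h$ is the largest degree of its frequencies.

Each $\xi$ defines a character $\beta\mapsto\omega^{\xi\cdot\delta(\beta)}$ of $B$, where
\begin{equation}\label{eq:character}
\xi\cdot\delta(s,e)=\sigma(\xi)\cdot s+\sum_a\xi_a\cdot e_a,\qquad
\sigma(\xi)_j=\sum_{(a,i):\,j(a,i)=j}c_{a,i}\,\xi_{a,i}.
\end{equation}
This character is trivial on the $a$th copy of $C$ exactly when the block $\xi_a$ is a constant vector.

Let $\mc R$ be an architecture of size $M$. Let $\Psi$ be the set of characters of $B$ that occur, through $\iota$, in the complexified members of $\mc R$. Then $|\Psi|\le M$. We call $\xi$ \emph{visible} if its character lies in $\Psi$. We say that the system \emph{has a gap} for $\mc R$ if no visible $\xi$ has degree in $[m/3,2m/3)$.

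\begin{lemma}\label{lem:gap}
Suppose that a system has a gap for $\mc R$, and let $x(z)$ be a realization. For uniform $z$, the invariant output of any network over $\mc R$ on $x(z)$ is independent of $\Lambda(z)$.
\end{lemma}

\begin{proof}
We view each feature $h$ as a function of $z$. Equivariance gives $h(z+\delta(\beta))=\iota(\beta)h(z)$. Comparing coefficients, we get $\iota(\beta)\hat h(\xi)=\omega^{\xi\cdot\delta(\beta)}\hat h(\xi)$. Hence every frequency of every feature is visible.

We show by induction that every feature has degree less than $m/3$. The input has degree at most $2<m/3$, and a layer (L) does not increase the degree. The frequencies produced by a layer (B) are sums of two earlier frequencies, so their degrees are less than $2m/3$. They are visible, so by the gap their degrees are less than $m/3$.

Now consider a layer (P) on $(\RR^c)^\Omega$. As $z$ ranges over $Z$, its function is evaluated at finitely many points, and on these it agrees with a polynomial. The layer can thus be replaced by affine combinations and repeated coordinatewise products $\RR^\Omega\times\RR^\Omega\to\RR^\Omega$. These are layers (L) and (B) over $\mc R$, because $\RR^\Omega$ is a summand of a feature space. The previous paragraph applies to each of them, which completes the induction.

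Let $F$ be an invariant output and $v$ one of its values. The indicator of $F=v$ is obtained by a layer (P) with $|\Omega|=1$, so its degree is less than $m/3$. For $\alpha\ne0$, the function $\omega^{\alpha\Lambda(z)}$ is a single Fourier character of degree $m$. Therefore $\EE[\mathbf 1_{F=v}\,\omega^{-\alpha\Lambda}]=0$ for all $\alpha\neq0$. This says that $\Lambda$ is uniform given $F=v$.
\end{proof}

\begin{lemma}\label{lem:nonuniversal}
Suppose that the conclusion of Lemma~\ref{lem:gap} holds for a class of networks and a family of orthonormal matrices $x(z)$. If no $x(z)$ with $\Lambda(z)\ne0$ lies in the $\Gamma$-orbit of $x(0)$, then the class is not universal.
\end{lemma}

\begin{proof}
Let $f$ be the distance to the orbit of $x(0)$. It is continuous and invariant, and it is at least some $\gamma>0$ on the finitely many $x(z)$ with $\Lambda(z)\neq0$. By independence, each invariant output takes the same value at $x(0)$ and at one of these inputs. Its error in approximating $f$ is thus at least $\gamma/2$.
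\end{proof}

\subsection{Small Representations Involve Few Gadgets}

The next lemma is what lets us handle arbitrary representations of $S_n$. We call $\xi$ a \emph{candidate} for $\psi\in\Psi$ if its character agrees with $\psi$ on $C^m$.

\begin{lemma}\label{lem:sparse}
Each $\psi\in\Psi$ has exactly $p^m$ candidates, and they do not depend on the wiring or the coefficients. Every candidate has at most $(\log_pM)/(w-2)$ nonconstant blocks.
\end{lemma}

\begin{proof}
By \eqref{eq:character}, the restriction to $C^m$ determines each block $\xi_a$ up to adding a constant vector. This proves the first claim.

For $g\in\mathrm{GL}(C)^m$, the node permutation $(a,y)\mapsto(a,g_ay)$ normalizes $\iota(C^m)$. Hence the set of characters of $C^m$ that occur in $\mc R$ is invariant under $\mathrm{GL}(C)^m$. The group $\mathrm{GL}(C)$ is transitive on the $p^{w-1}-1$ nontrivial characters of $C$. If a candidate has $b$ nonconstant blocks, we obtain $(p^{w-1}-1)^b\ge p^{(w-2)b}$ distinct characters in a space of dimension $M$.
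\end{proof}

A candidate $\xi$ has character $\psi$ exactly when $\sigma(\xi)$ takes one value prescribed by $\psi$. To produce a gap, we can therefore randomize the system and take a union bound over at most $Mp^m$ pairs $(\psi,\xi)$.

\section{Lower Bounds for Sign Equivariance}\label{app:sign}

\subsection{Random Systems Have a Gap}

Let $p=2$ and $\Gamma=S_n\times\signs^k$. Take $w\ge6$, an even $D\ge24$, and $k\ge4w$. Set $u=\lfloor k/w\rfloor$, $\ell=wu$ and $m=Du$. We divide the variables into $w$ groups of size $u$. Independently for each $i\in[w]$, we choose $a\mapsto j(a,i)$ uniformly among the $D$-to-one maps from $[m]$ onto group $i$. All coefficients equal $1$. This gives a system, since $D$ is even.

\begin{proposition}\label{prop:random}
For every architecture of size $M$, this random system fails to have a gap with probability at most
\begin{equation}\label{eq:failure}
M\,2^{m-\ell}\,(m+1)^w\,(1+2^{-D})^\ell .
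\end{equation}
\end{proposition}

\begin{proof}
We may assume $M\le2^k$, since otherwise the bound exceeds $1$. Fix $\psi\in\Psi$ and a candidate $\xi$ with degree in $[m/3,2m/3)$. By Lemma~\ref{lem:sparse}, it has at most $k/(w-2)\le2u\le m/12$ nonconstant blocks. All its other nonzero blocks are all-ones vectors. So for each $i$, the set $S_i=\{a:\xi_{a,i}=1\}$ has density $\eta_i=|S_i|/m\in[1/4,2/3]$.

On group $i$, the vector $\sigma(\xi)$ lists the parities of the intersections of $S_i$ with the $u$ cells of a random ordered partition. It has the same law if we fix the partition and choose $S_i$ uniformly among the sets of its size. Such a set is obtained by including each element independently with probability $\eta_i$ and conditioning on the size being $\eta_im$. This size is a mode of the binomial distribution, so it has probability at least $1/(m+1)$.

Before conditioning, the $u$ parities are independent. Each takes a given value with probability at most $(1+|1-2\eta_i|^D)/2\le(1+2^{-D})/2$. The $w$ groups are independent, so $\sigma(\xi)$ takes any given value with probability at most $(m+1)^w\,2^{-\ell}(1+2^{-D})^\ell$. A union bound over the at most $M2^m$ pairs $(\psi,\xi)$ gives the claim.
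\end{proof}

Unless stated otherwise, we take $k$ large and
\begin{equation}\label{eq:parameters}
w=\lceil\log_2k\rceil,\qquad D=24+2\lceil\log_2w\rceil .
\end{equation}
Then $m=O(\Delta_k)$, $\ell>k-w$ and $2^{-D}\le w^{-2}$. Hence \eqref{eq:failure} is at most $M2^{-k+O(\Delta_k)}$.

\subsection{A Small Network Computes the Label}

The columns of $U(z)$ have squared norm $\nu=D2^{w-1}$. We add $k-\ell$ spare columns, each supported on its own $\nu$ spare rows, with half of the entries equal to $1$ and half equal to $-1$. The resulting matrix $\tilde U(z)$ has $k$ orthogonal columns of sum zero and squared norm $\nu$. It has $n_0=(m+(k-\ell)D)2^{w-1}$ rows, and $n_0\le k^2$ under \eqref{eq:parameters}.

\begin{lemma}\label{lem:label}
There are piecewise linear functions $\phi$ and $\rho$, with $O(w)$ and $O(m)$ pieces, such that for every wiring, every $z$ and every $s\in\signs^k$,
\[
\Lambda(z)=\rho\Big(\sum_{x=1}^{n_0}\phi\Big(\sum_{j=1}^ks_j\tilde U(z)_{x,j}\Big)\Big).
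\]
\end{lemma}

\begin{proof}
Flipping a variable column translates $z$ by an element of $\delta(B)$, which preserves $\Lambda$. Flipping a spare column permutes the rows. So we may assume that all $s_j=1$.

Let $\phi(t)=t^w$ at the integers $-w,\ldots,w$, and put $b_a=\sum_iz_{a,i}$. The nonzero parts of the rows of gadget $a$ are the vectors $v\in\signs^w$ with $\prod_iv_i=(-1)^{b_a}$. They contribute
\[
\sum_{v\in\signs^w}\frac{1+(-1)^{b_a}\prod_iv_i}{2}\Big(\sum_iv_i\Big)^w=\text{const}+(-1)^{b_a}\,2^{w-1}w!\,.
\]
The spare rows contribute a constant. The argument of $\rho$ is therefore a nonconstant affine function of $\#\{a:b_a=1\}$. We let $\rho$ interpolate the parity of this count, which is $\Lambda(z)$.
\end{proof}

After adjusting scales, the lemma still holds when the matrix is rescaled, its rows are repeated equally often, or zero rows are added. In particular, two such inputs in the same $\Gamma$-orbit have the same label, even if their wirings differ.

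\subsection{Realization by Unweighted Graphs}

Let $v_1,\ldots,v_k$ be the columns of $\tilde U(z)$, let $\theta=wk$, and define
\[
E(z)=\theta\,\mathbf 1\mathbf 1^\top+\sum_{j=1}^k(k+1-j)\,v_jv_j^\top .
\]
Each row of $\tilde U(z)$ has at most $w$ nonzero entries, so the entries of $E(z)$ are integers in $[0,2\theta]$. Its nonzero eigenvalues are $\theta n_0>k\nu>\cdots>2\nu>\nu$, with eigenvectors $\mathbf 1,v_1,\ldots,v_k$.

Choose a prime $q$ with $(8\theta n_0)^2<q\le2(8\theta n_0)^2$. The graph $A(z)$ has node set $[n_0]\times\FF_q^2$, so $n=n_0q^2=k^{O(1)}$. Nodes $(x,\alpha)$ and $(x',\alpha')$ are adjacent when
\[
(\alpha_1-\alpha_1')(\alpha_2-\alpha_2')\in\{1,\ldots,E(z)_{x,x'}\}\subseteq\FF_q\setminus\{0\}.
\]
This relation is symmetric and has no loops. Let $V(z)_{(x,\alpha),j}=\tilde U(z)_{x,j}/(q\sqrt\nu)$.

\begin{lemma}\label{lem:graph}
The graph $A(z)$ is regular and connected. Its $k+1$ smallest Laplacian eigenvalues are simple, and their eigenvectors are the constant vector and the columns of $V(z)$. The family $(A(z),V(z))$ is a realization.
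\end{lemma}

\begin{proof}
Block $(x,x')$ of $A(z)$ is a Cayley graph on $\FF_q^2$ of degree $(q-1)E_{x,x'}$. Its eigenvalue at a nontrivial character $(b,b')$ is a sum of $E_{x,x'}$ terms of the form
\[
\sum_{y\in\FF_q\setminus\{0\}}\exp\big(2\pi\sqrt{-1}\,(by+b't/y)/q\big),\qquad t\neq0 .
\]
Such a term equals $-1$ if $b=0$ or $b'=0$. Otherwise it is a Kloosterman sum, and its absolute value is at most $2\sqrt q$ \citep{weil}.

On vectors that do not depend on $\alpha$, the matrix $A(z)$ thus acts as $(q-1)E(z)$. On their orthogonal complement, its norm is at most $n_0\cdot2\theta\cdot2\sqrt q<q/2<(q-1)\nu$. So its $k+1$ largest eigenvalues are simple and have the stated eigenvectors. The largest has a constant eigenvector, so the graph is regular and connected. The Laplacian is a multiple of the identity minus $A(z)$, which gives the spectral claim.

Finally, $E(z)_{x,x'}$ depends only on rows $x$ and $x'$ of $\tilde U(z)$, and it is unchanged by sign flips of the columns. Together with \eqref{eq:covariance}, this gives both properties of a realization.
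\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
To sample from $\mc P_k$, draw a random system, a uniform $z\in Z$ and a uniform $g\in\Gamma$. The input is $g\cdot(A(z),V(z))$ and the label is $\Lambda(z)$. Lemma~\ref{lem:graph} gives the stated properties of the graphs. Isomorphic graphs have eigenvector matrices in the same $\Gamma$-orbit, so they have the same label by Lemma~\ref{lem:label}.

\textbf{Part (a).} The formula in Lemma~\ref{lem:label} is a ReLU DeepSets network with $O(k+w+m)=O(k)$ parameters. Running one copy for each element of $H$ gives an $(S_n\times H)$-network with features indexed by $H\times[n]$ and by $H$. Every copy outputs the label.

\textbf{Part (b).} Write $\signs^k=H\times H'$. Given an $(S_n\times H)$-classifier of size $M$, replace each feature $h(x)\in W$ by $(h(s\cdot x))_{s\in H'}\in W\otimes\RR^{H'}$. The group $H'$ acts on this space by translating the index. The first new feature is an equivariant linear function of the input. Each layer keeps its kind, with $\Omega$ replaced by $\Omega\times H'$. We obtain a $\Gamma$-network of size at most $M|H'|=M2^k/|H|$.

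The mean $\bar F(x)$ of its $|H'|$ predictions is an invariant output. It equals the probability that the original classifier predicts $1$ on $g\cdot x$, for uniform $g\in\Gamma$. If the system has a gap for the new architecture, then Lemma~\ref{lem:gap} shows that $\bar F$ is independent of the uniform label. The accuracy given such a system is $\EE[\bar F\Lambda+(1-\bar F)(1-\Lambda)]=1/2$. By Proposition~\ref{prop:random}, the other systems have total probability at most $(M/|H|)2^{O(\Delta_k)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}

\begin{proof}
For $n\ge n_0$, let $x(z)$ be $\tilde U(z)/\sqrt\nu$ padded with zero rows. This is a realization by orthonormal matrices.

\textbf{Part (a).} If \eqref{eq:failure} is less than $1$, then some system has a gap. By Lemmas~\ref{lem:gap}, \ref{lem:nonuniversal} and~\ref{lem:label}, the architecture is not universal. With the parameters \eqref{eq:parameters}, this gives the first lower bound.

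For the second, fix an even $D\ge24$ with $\log_2(1+2^{-D})\le\epsilon/4$, and then $w\ge6$ with $D/w\le\epsilon/4$. Now $n_0=O_\epsilon(k)$, and \eqref{eq:failure} is at most $M2^{-k+\epsilon k/2+O_\epsilon(\log k)}$. This is less than $1$ when $M\le2^{(1-\epsilon)k}$ and $k$ is large.

For the upper bound, DeepSets networks approximate every continuous permutation equivariant map uniformly on compact sets \citep{segol}. Suppose that $h$ approximates a $\Gamma$-equivariant target on a $\Gamma$-invariant compact set. Then $2^{-k}\sum_Sh(VS)S$, with the sum over diagonal sign matrices, has no larger error. Its features lie in copies of $\RR^{\signs^k\times[n]}$.

\textbf{Part (b).} Take $X=x(z)\,\mathrm{diag}(k,\ldots,1)$ for a random system and uniform $z$. Each such cloud is centered and has $X^\top X=\mathrm{diag}(k^2,\ldots,1)$. An isometry between two of them is therefore a sign matrix, so they have the same label. The matrix $R_X$ is also a sign matrix. Restricting an $(S_n\times O(k))$-network to $\Gamma$ does not increase its size. Both claims now follow from Lemma~\ref{lem:gap} and Proposition~\ref{prop:random}.
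\end{proof}

\section{Proof of Theorem~\ref{thm:basis}, Basis Equivariance}\label{app:basis}

\subsection{Lower Bound}

\begin{proof}
Let $\mc R$ be a universal architecture of size $M$. The input representation alone gives $M\ge n\ge2$. We will find absolute constants $c_1,c_2>0$ with
\begin{equation}\label{eq:twobounds}
M\ge2^{c_1(k-r)}\qquad\text{and}\qquad M\ge n^{c_2r}.
\end{equation}
Multiplying the three bounds and using $n^r\ge2^r$ then gives the theorem. Since $M\ge n\ge 2$, it is enough to prove the first bound for large $k-r$ and the second for large $r$.

For the first, apply the proof of Corollary~\ref{cor:universal}(a) to the $k-r$ simple columns. Each of the other $r$ columns is the indicator of its own spare row. This uses at most $(k-r)^2+r\le n$ rows. The group $G$ acts on the simple columns only by signs, so inputs with different labels remain in different orbits.

\textbf{The system.} For the second bound, put $w=100$, $m=\lfloor r/150\rfloor$ and $\ell=50m$. The eigenspaces contain $\sum_\lambda\lfloor d_\lambda/2\rfloor\ge r/3\ge\ell$ disjoint pairs of columns, and we assign one pair to each variable. Since $n\ge r^2$ is large, there is an odd prime $p$ with $n^{1/400}\le p\le n^{1/198}$.

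For all large $m$, there is a simple $100$-regular graph on $[m]$ whose second largest adjacency eigenvalue is at most $50$ \citep{friedman}. Its vertices are our gadgets, its $\ell$ edges are our variables, and its incidences are our slots. The two slots of edge $j$ receive coefficients $c_j$ and $-c_j$, where the $c_j$ are independent and uniform in $\FF_p\setminus\{0\}$.

The matrix $U(z)$ has $mp^{99}\le m\sqrt n\le n/150$ rows. We normalize its columns, make each unused column the indicator of its own spare row, and pad with zero rows. This gives a realization $x(z)\in\RR^{n\times k}$ by orthonormal matrices.

\textbf{The gap.} Suppose that $M\le p^m$. Fix $\psi\in\Psi$ and a candidate $\xi$ whose support $S$ has $m/3\le|S|<2m/3$. By the eigenvalue bound, at least $50|S|(m-|S|)/m\ge11m$ edges leave $S$. By Lemma~\ref{lem:sparse}, at most $m/98$ blocks of $\xi$ are nonconstant, and their gadgets meet at most $2m$ edges.

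So at least $9m$ edges $j$ join a gadget where $\xi$ is a nonzero constant to a gadget where it vanishes. For these edges, $\sigma(\xi)_j$ is a fixed nonzero multiple of $c_j$. Thus $\sigma(\xi)$ takes any given value with probability at most $(p-1)^{-9m}$. Since $Mp^m(p-1)^{-9m}<1$, some choice of coefficients has a gap. We fix such a choice.

\textbf{The orbits.} Rows of $U(z)$ from different gadgets share at most one variable, so their inner product is at most $1$. If $y-y'$ has two nonzero coordinates, then rows $(a,y)$ and $(a,y')$ have inner product at least $96$. Such differences generate $C$. The gadgets are therefore the nontrivial components of the graph that joins rows with inner product greater than $1$. Spare rows are isolated in this graph.

Consequently, if $x(z)$ and $x(0)$ are in the same orbit, then the row permutation between them maps gadgets to gadgets, and they share the value of
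\[
\max_{y^1,\ldots,y^m\in C}\Big\|\sum_aU(z)_{(a,y^a),:}\Big\|^2 .
\]
Each complex coordinate of this sum is a sum of two unit numbers, so the maximum is at most $4\ell$. It equals $4\ell$ for $z=0$. In general, equality requires the two slots of each variable $j$ to carry the same value $\omega^{s_j}$. This means that $y^a_i+z_{a,i}=c_{a,i}s_{j(a,i)}$ for all slots, and summing over the slots gives $\Lambda(z)=0$.

Lemmas~\ref{lem:gap} and~\ref{lem:nonuniversal} now contradict universality. Hence $M>p^m\ge n^{\lfloor r/150\rfloor/400}$, which proves \eqref{eq:twobounds}.
\end{proof}

\subsection{Upper Bound}

\begin{proof}
Write $V_x^\lambda\in\RR^{d_\lambda}$ for the part of row $x$ in eigenspace $\lambda$. We use the irreducible representations in the input and in $\RR^\Omega$, where $\Omega=\signs^{k-r}\times[n]^r\times[n]^2$. Here $S_n$ permutes the nodes, and the factors $O(1)$ of $G$ multiply the signs. This architecture has size at most $2^{k-r}n^{r+2}+nk$. Features indexed by only some factors of $\Omega$ embed in $\RR^\Omega$.

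Equivariant polynomials are dense among continuous equivariant maps, by the Weierstrass theorem and averaging over the group. By the first fundamental theorem for orthogonal groups \citep{weyl,villar}, each has the form
\begin{equation}\label{eq:fft}
f(V)^\lambda_x=\sum_{x'}\gamma^\lambda(V,x,x')\,V^\lambda_{x'}
\end{equation}
with $G$-invariant polynomials $\gamma^\lambda(\cdot,x,x')$. After averaging over $S_n$, each $\gamma^\lambda$ is constant on the $(S_n\times G)$-orbits of triples $(V,x,x')$. Given the $\gamma^\lambda$, equation~\eqref{eq:fft} is a layer (B). The continuous functions of $(V,x,x')$ that our networks compute in $\RR^{[n]^2}$ form an algebra containing the constants. By the Stone--Weierstrass theorem, it remains to show that they separate orbits of triples.

Index $\tau\in[n]^r$ by the pairs $(\lambda,i)$ with $d_\lambda\ge2$ and $i\in[d_\lambda]$. For $s\in\signs^{k-r}$, let $y_{s,\tau}(x)\in\RR^k$ list the numbers $s_jV_{x,j}$ for the simple columns and the inner products $\langle V_x^\lambda,V^\lambda_{\tau_{\lambda,i}}\rangle$. Layers (B) and (L) compute these vectors. At each point $(s,\tau,x,x')$ of $\Omega$, the network can then form a record containing
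\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the Gram matrices of the selected vectors $(V^\lambda_{\tau_{\lambda,i}})_i$;
\item the vectors $y_{s,\tau}(x)$ and $y_{s,\tau}(x')$, and the indicator of $x=x'$;
\item the power sums of degree at most $n$ of the multiset $\{y_{s,\tau}(x''):x''\in[n]\}$, which determine that multiset.
\end{itemize}
Sums over $(s,\tau)$ of continuous functions of the record determine the multiset of records.

Suppose that two triples have the same multiset of records. Choose a common record in which every Gram matrix has the largest rank that occurs. For both inputs, the selected vectors then span the rows of each repeated eigenspace. Their Gram matrices agree, so after applying an element of $G$ we may assume that the selected vectors and the signs $s$ agree. Every row is now determined by its vector $y$. The rest of the record gives a permutation that matches the rows and the two marked nodes. So the triples are in the same orbit.
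\end{proof}

\section{Proof of Theorem~\ref{thm:blackbox}, Arbitrary Nonlinearities}\label{app:blackbox}

\subsection{Logarithmic Sign Types Suffice}

We use a standard counting fact, which also underlies partial identification \citep{wy}.

\begin{lemma}\label{lem:marginals}
If a nonzero, finitely supported signed measure on $\RR^k$ has zero marginal on every set of at most $b$ coordinates, then it has at least $2^{b+1}$ atoms.
\end{lemma}

\begin{proof}
The total mass is zero, so there are at least two atoms. This settles $b=0$. For $b\ge1$, choose a coordinate in which two atoms differ, and slice the measure by its value. At least two slices are nonzero, and each has zero marginal on every set of at most $b-1$ coordinates. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of part (a)]
Let $b=\lfloor\log_2n\rfloor+1$. Let $\mu(V)$ list the sums over the rows of all monomials that have degree at most $n$ and involve at most $b$ coordinates. Each monomial has a sign type of size at most $b$. One row function and one sum pooling therefore place $(V_x,\mu(V))$ at each node $x$.

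The vector $\mu(V)$ determines every projection of the multiset of rows onto at most $b$ coordinates. The difference of two multisets of size $n$ has at most $2n<2^{b+1}$ atoms. By Lemma~\ref{lem:marginals}, $\mu(V)$ determines the multiset of rows.

Let $f$ be a continuous equivariant target and $\mc D$ an invariant compact set. By permutation equivariance, $f(V)_x=\phi(V_x,\mu(V))$ for a function $\phi$ on the image of $\mc D\times[n]$. This function is sign equivariant, and it is continuous because $\mc D\times[n]$ is compact. Extend it continuously by the Tietze theorem, and average the extension over the sign group. Using the result as the last layer represents $f$ exactly on $\mc D$.
\end{proof}

\subsection{Quasipolynomial Size is Necessary}

\begin{proof}[Proof of part (b)]
We use the random system of Appendix~\ref{app:sign} with the parameters \eqref{eq:parameters}, and either the graph realization or the padded one. Features of lower order can be broadcast, so we may take $t=\lfloor k^{1/3}\rfloor$. We identify vectors in $\FF_2^\ell$ with sets of variables, and we discard the spare columns from the members of $\mc X$.

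For a tuple $\tau\in[n]^t$, call $\xi$ \emph{$\tau$-admissible} if it has degree at most $2t$, if $\sigma(\xi)\in\mc X$, and if $\xi_a$ is constant for every gadget $a$ that contains no node of $\tau$. Let $T(\tau)$ be the union of the supports of all $\tau$-admissible $\xi$. We claim that with probability $1-o(1)$,
\begin{equation}\label{eq:closure}
|T(\tau)|\le2t\quad\text{for all }\tau .
\end{equation}

\textbf{The claim implies the result.} Assume \eqref{eq:closure}. We show by induction that all features have degree at most $2t$. This holds for the input, and layers (L) preserve it. Consider one coordinate of a feature at $\tau$, with a fixed sign type. If gadget $a$ contains no node of $\tau$, then the $a$th copy of $C$ fixes $\tau$, and so it leaves this coordinate unchanged. By \eqref{eq:character} and the induction hypothesis, all frequencies of the coordinate are $\tau$-admissible.

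The whole vector stored at $\tau$ therefore depends only on the blocks $z_a$ with $a\in T(\tau)$. The same is true of any function of this vector, which completes the induction. Since $2t<m$, the last paragraph of the proof of Lemma~\ref{lem:gap} shows that invariant outputs are independent of the label. This gives accuracy $1/2$ on the systems that satisfy \eqref{eq:closure}. Lemmas~\ref{lem:nonuniversal} and~\ref{lem:label} give the failure of universality.

\textbf{Proof of the claim.} Suppose that \eqref{eq:closure} fails for $\tau$. Add supports of $\tau$-admissible vectors one at a time, each contributing a new gadget, until their union $S$ has more than $2t$ gadgets. Its size $s$ satisfies $2t<s\le4t$, and we have used at most $s$ vectors $\xi$. Let $Y$ be the union of their sets $\sigma(\xi)$. Then $Y$ is a union of at most $s$ members of $\mc X$. It contains only variables that occur in $S$, so $|Y|\le ws$.

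At least $s-t\ge s/2$ gadgets of $S$ contain no node of $\tau$. On each of them, one of the chosen $\xi$ is the all-ones vector. The variable in any slot of such a gadget therefore lies in $Y$ or occurs in another slot of $S$. List the $ws$ slots of $S$ in a fixed order, and call a slot \emph{bad} if its variable lies in $Y$ or occurs in an earlier slot. The first occurrence of a repeated variable can be charged to the second. Hence at least $ws/4$ slots are bad.

Now fix $S$ and $Y$ with $|Y|\le ws$, and reveal the variables of the slots in order. Given the earlier slots, each variable appears with probability at most $D/(m-s)$. So the next slot is bad with probability at most $D(w+1)s/(m-s)=O(w^2t/k)\le k^{-1/2}$. The probability of at least $ws/4$ bad slots is thus at most $2^{ws}k^{-ws/8}$. There are at most $m^s$ choices of $S$ and $|\mc X|^s\le k^{ws/10}$ choices of $Y$. Since $m2^w\le2k^2$, the probability that \eqref{eq:closure} fails is at most
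\[
\sum_{s>2t}\big(2k^2\cdot k^{-w/40}\big)^s=o(1). \qedhere
\]
\end{proof}

For $k^2\le n\le k^{O(1)}$, part (a) gives a universal architecture of size at most $n(k+1)^{\lfloor\log_2n\rfloor+1}=k^{O(\log k)}$. By part (b), every universal architecture has size at least $\min\{n^{k^{1/3}},k^{(\log_2k)/10}\}=k^{\Omega(\log k)}$. This proves the last statement of Theorem~\ref{thm:blackbox}.

\end{document}
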